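# A sharp threshold for the linearization point of the halfspace approximation method on distance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Halfspace Approximation Method (SHAM) of Singh and Necoara takes a gradient step, linearizes one constraint at a fraction $\gamma$ of that step, and projects onto the resulting halfspace with relaxation $\beta$. Its known rates, $\mathcal O(1/\sqrt N)$ for convex and $\mathcal O(1/N)$ for strongly convex $L$-smooth objectives, are the same for all $\gamma$. We determine when they can be improved for one constraint given by a distance function. Let $\sigma=(\sqrt{2(1-\gamma)}-\sqrt{2/\beta-1})_+$.

If $\sigma>0$, the worst-case error of the best constant stepsize in $(0,1/L]$ is $(1+o(1))\,\sigma GR/\sqrt N$, where $G$ bounds the gradients and $R$ the initial distance. Slowly decreasing stepsizes in this range do no better, and for $\beta=1$ no nonincreasing ones do. For such stepsizes, the order $1/N$ is also sharp on sufficiently ill-conditioned strongly convex classes. If $\sigma=0$, the rates improve to $\mathcal O(N^{-2/3})$ and $\mathcal O(\ln N/N^2)$. For $\beta=1$ and $\gamma>1/2$ they become $\mathcal O(1/N)$ and linear. Two examples show that monotonicity of the stepsizes cannot be dropped, and that a smooth constraint can reverse the ranking of the linearization points.

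## I. Introduction

Convex problems in control, learning and signal processing often have feasible sets onto which projection is expensive. A common remedy is to project instead onto a halfspace obtained by linearizing one constraint. We study this approach for
$$f^*=\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j\in[m],\tag{1}$$
with $f$ smooth and convex, and $h_j$ convex and possibly nonsmooth.

The distinctive feature of SHAM [1] is that it may linearize anywhere between the current iterate ($\gamma=0$) and the end of the gradient step ($\gamma=1$). Singh and Necoara prove the same rates for all these choices. We ask whether the true rates depend on $\gamma$. Our test case is one constraint $h=\operatorname{dist}(\cdot,\mathcal X)$. There, $\beta=\gamma=1$ is the projected gradient method, so any slower rate is caused by the parameters and not by a lack of information.

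**Related work.** The choice $\gamma=1$ gives the methods of [2], [3], built on Polyak's feasibility step [4]. They and the random projection schemes of [5] have the same orders of guarantee as [1]. Chakraborty and Nedić [6] combine several feasibility steps per iteration with adaptive stepsizes. The choice $\gamma=0$ appears in constraint linearization methods [7] and in online optimization [8].

The classical $\Omega(1/\sqrt N)$ lower bound [9], whose exact constant is given in [10], transfers to (1) by minimizing $t$ subject to $\varphi(y)-t\le0$. The halfspaces then do not depend on $\gamma$. No such oracle bound can hold for a distance constraint, since one evaluation reveals a projection.

The closest known phenomenon is the stability limit $2$ for the relaxed proximal point method [11], equivalently $\theta\ge1/2$ for the $\theta$-method of numerical integration [12]. Tight rates for constant relaxations up to $\sqrt2$ and for certain schedules are in [13]. Our lower bounds concern the unstable side of an analogous limit. We know of no earlier lower bound that distinguishes the linearization points of SHAM.

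**Contributions.** Let $\theta=\gamma+1/\beta-1$, so that $\sigma>0$ exactly when $\theta<1/2$. For a distance constraint we obtain the following worst-case errors.

| Parameters | Convex $f$ | $\mu$-strongly convex $f$ |
|---|---|---|
| $\theta<1/2$ | $(1+o(1))\,\sigma GR/\sqrt N$ | $\Theta(G^2/(\mu N))$ |
| $\theta\ge1/2$ | $\mathcal O(N^{-2/3})$ | $\mathcal O(\ln N/N^2)$ |
| $\beta=1,\ \gamma>1/2$ | $\mathcal O(1/N)$ | linear |

$(i)$ The main results are the lower bounds in the first row. They use dimension $N+2$ and hold for every averaging rule. The stepsizes are fixed in advance, nonincreasing and at most $1/L$. If $\beta<1$ they must also decrease slowly, and the strongly convex bound needs $\mu/L$ small.

$(ii)$ The upper bounds come from one recurrence, valid for any number of sampled nonnegative constraints. For a distance constraint it matches the convex lower bound, including the constant. We claim sharpness only for the first row of the table.

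$(iii)$ For $\beta=1$ we give two examples. With a linear objective and $0.42\le\gamma<1/2$, nonmonotone stepsizes reach $\mathcal O(N^{-0.539})$. On a planar problem with a smooth constraint and small stepsizes, $\gamma=0$ converges linearly and no $\gamma>0$ does.

**Content.** Section II lists the assumptions and Section III recalls SHAM. Section IV contains the upper and lower bounds, and Section V the examples. The lemmas are proved in the Appendix.

## II. Notations and key assumptions

Let $\mathcal X$ be the feasible set of (1), $x^*$ a solution, $\Pi$ the Euclidean projection, and $(a)_+=\max(a,0)$. The simple set $\mathcal Y$ of [1] is taken to be $\mathbb R^n$. We write $\mathbb E_k$ for the expectation given the history before iteration $k$.

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex, with $\mu\ge0$, and $\nabla f$ is $L$-Lipschitz. Moreover, $\|x_0-x^*\|\le R$, and $\|\nabla f(x_k)\|\le G$ for $k\le N$.

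**Assumption 2.2.** Each $h_j$ is convex and nonnegative, with subgradients of norm at most $B_h$. For all $x$, $\operatorname{dist}(x,\mathcal X)\le c\max_j h_j(x)$, where $cB_h\ge1$. Given the history, each index is sampled with probability at least $\rho/m>0$.

Apart from nonnegativity, these are the conditions of [1]. Nonnegativity is obtained by running the method on $(h_j)_+$. Put
$$\eta=\sqrt{mc^2B_h^2/\rho-1}.$$
A *distance constraint* means $m=1$ and $h_1=\operatorname{dist}(\cdot,\mathcal X)$, in which case $\eta=0$.

For $\beta\in(0,1]$ and $\gamma\in[0,1]$, define
$$b=1/\beta,\quad \delta=1-\gamma,\quad B=2b-1,\quad \theta=b-\delta,\quad \sigma=(\sqrt{2\delta}-\sqrt B)_+,$$
$$\lambda=\max\{1,\sqrt{2\delta/B}\},\quad \tau=B\lambda-b,\quad \vartheta=b\lambda-\delta,\quad \Sigma^2=\sigma^2+2\vartheta\eta+\frac{\eta^2}{\beta(2-\beta)}.$$
Then $\tau,\vartheta\ge0$, and $\Sigma=\sigma$ for a distance constraint. In Section IV, the constants in $\mathcal O(\cdot)$ depend only on $L,\mu,G,R,\beta,\gamma,\eta$.

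## III. Algorithm

**Algorithm 1 (SHAM [1]).** For $k\ge0$:

1. Set $v_k=x_k-\alpha_k\nabla f(x_k)$ and $\tilde x_k=\gamma v_k+(1-\gamma)x_k$.
2. Sample $j_k$ and take $\Delta_k\in\partial h_{j_k}(\tilde x_k)$.
3. Form $\mathcal L_k=\{x: h_{j_k}(\tilde x_k)+\langle\Delta_k,x-\tilde x_k\rangle\le0\}$, which is $\mathbb R^n$ if $\Delta_k=0$.
4. Set $x_{k+1}=(1-\beta)v_k+\beta\,\Pi_{\mathcal L_k}(v_k)$.

The iterates may be infeasible, so we state upper bounds for averages of $p_k=\Pi_{\mathcal X}(\tilde x_k)$. In general these points serve only to measure optimality. For a distance constraint the method supplies them, since $p_k=\tilde x_k-h_1(\tilde x_k)\Delta_k$.

Our lower bounds allow any output in
$$\mathcal V_N=x_0+\operatorname{span}\{\nabla f(x_k),\Delta_k:k<N\}.$$
They are stated for
$$\mathcal E_N=\inf_{x\in\mathcal V_N}\big\{f(x)-f^*+\sqrt2\,G\operatorname{dist}(x,\mathcal X)\big\}.$$
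The set $\mathcal V_N$ contains the averages used in [1]. For a distance constraint it also contains every average $\hat p$ of $p_0,\dots,p_{N-1}$, so $\mathcal E_N\le f(\hat p)-f^*$.

A positive nonincreasing sequence $(\alpha_k)$ is *$\varepsilon$-regular from $k_0$* if
$$(1-\beta)\,(\alpha_k/\alpha_{k+1}-1)\le\varepsilon\qquad\forall k\ge k_0.\tag{2}$$
This holds automatically for constant stepsizes, and for all nonincreasing stepsizes when $\beta=1$.

## IV. Convergence analysis of SHAM

Fix an iteration, drop the index $k$, and write $x^+=x_{k+1}$. Put
$$a=-\alpha\nabla f(x),\quad \nu=\frac{\Delta}{\|\Delta\|},\quad e=\frac{h_j(\tilde x)}{\|\Delta\|},\quad \ell=\langle a,\nu\rangle,$$
with $\nu=0$ and $e=0$ if $\Delta=0$. The step is then
$$D=x^+-x=a-s\nu,\qquad s=\beta(e+\delta\ell)_+.$$
Let $r=\tilde x-p-e\nu$. For a distance constraint, $r=0$. The first lemma describes one step.

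**Lemma 4.1.** Under Assumptions 2.1 and 2.2, for every $z\in\mathcal X$,
$$\|x^+-z\|^2\le\|x-z\|^2+2\langle p-z+r,a\rangle+2\langle e\nu-\gamma a,D\rangle+\|D\|^2.\tag{3}$$
Moreover, $\mathbb E_k\|r\|^2\le\eta^2\,\mathbb E_k e^2$, and both $\|p-x\|$ and $\|D\|$ are at most $\operatorname{dist}(x,\mathcal X)+\|a\|$. Finally, $\chi_k=(\mathbb E\operatorname{dist}^2(x_k,\mathcal X))^{1/2}$ satisfies
$$\chi_{k+1}\le\zeta\chi_k+\alpha_kG,\qquad \zeta=\sqrt{1-\tfrac{\beta(2-\beta)}{1+\eta^2}}<1.\tag{4}$$

*Proof.* See Appendix.

The constant $\sigma$ arises in the next lemma.

**Lemma 4.2.** Let $Q=2\langle e\nu-(\gamma+\tau)a,D\rangle+\|D\|^2$. Under Assumption 2.2,
$$Q\le\sigma^2\|a\|^2-\beta(2-\beta)\,(e-\vartheta\|a\|)_+^2.$$
If $\beta=1$ and $\gamma\ge1/2$, then also $Q\le-(2\gamma-1)\|D\|^2$ and $\|e\nu-\gamma a\|\le\|D\|$.

*Proof.* See Appendix.

We now describe the hard instance. Suppose $\theta<1/2$. Then $\gamma<1/2$, $\beta>2/3$ and $1<\lambda\le\sqrt2$. For $\varepsilon\in[0,1/2]$, let
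$$T=\frac{1-\beta+\beta(\delta+\varepsilon)(1-1/\lambda)}{\beta-\varepsilon},\qquad M=T+\gamma+\varepsilon.$$
Call $\varepsilon>0$ *admissible* if $M<1/2$ and $q:=M/(1-M)\le(1-\varepsilon)^2$. In that case put
$$\sigma_\varepsilon^2=\frac{(\lambda-1)(1-2M)}{(1+2\varepsilon)^2},\qquad N_\varepsilon=N+1+\varepsilon^{-2}.$$
At $\varepsilon=0$ we have $1-2M=B(\lambda-1)>0$ and $B(\lambda-1)^2=\sigma^2$. Hence every small $\varepsilon$ is admissible, and $\sigma_\varepsilon\to\sigma$ as $\varepsilon\to0$.

Write $x=(y,t)\in\mathbb R^{N+1}\times\mathbb R$. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\mathcal H=\{(y,t):\langle\mathbf e_N,y\rangle=0\}$.

**Lemma 4.3.** Let $\theta<1/2$ and let $\varepsilon$ be admissible. Let $\gamma_k\in[(\gamma-\varepsilon)_+,\gamma]$ and $A_k>0$ satisfy
$$(1-\varepsilon)A_{k+1}\le A_k,\qquad(1-\beta)A_k\le(1-\beta+\varepsilon)A_{k+1}.\tag{5}$$
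For every $N\ge1$ there are a polyhedral cone $\mathcal K\subset\mathbb R^{N+2}$ and a point $X_0\in\mathcal H$ with the following properties.

1. Run SHAM from $X_0$ on the objective $t$ and the constraint $\operatorname{dist}(\cdot,\mathcal K)$, with stepsizes $A_k$ and linearization parameters $\gamma_k$. The iterates $X_0,\dots,X_N$ lie in $\mathcal H\cap\{t<0\}$. The first $N$ linearization points lie outside $\mathcal K$, and their projections onto $\mathcal K$ lie in $\mathcal H\cap\{t=0\}$.
2. Every $x\in\mathcal H$ satisfies $t+\sqrt2\operatorname{dist}(x,\mathcal K)\ge0$.
3. $\mathcal K$ contains a point $U=(u,-1)$ with $\|U\|^2\le N_\varepsilon/\sigma_\varepsilon^2$.
4. $\|X_0\|\le\sqrt\varepsilon A_0$, and $X_0+(0,t)\in\operatorname{int}\mathcal K$ for $t\ge A_0/2$.

*Proof.* See Appendix.

As in [9], [10], the method meets one new facet per iteration. The orthogonal slopes used there would fail here, because a projection would reveal all the remaining facets at once. We instead give consecutive slopes a negative correlation, tuned so that each overshoot projects exactly onto the next facet.

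Lemmas 4.1 and 4.2 give the main recurrence.

**Theorem 4.4.** Under Assumptions 2.1 and 2.2, let $R_k^2=\mathbb E\|x_k-x^*\|^2$, $F_k=\mathbb Ef(x_k)-f^*$ and $\bar F_k=\mathbb Ef(p_k)-f^*$. Then
$$R_{k+1}^2\le(1-\mu\alpha_k)R_k^2-2\alpha_k\bar F_k+2\tau\alpha_k(F_k-F_{k+1})+\Sigma^2G^2\alpha_k^2+(1+\tau)L\alpha_k(\chi_k+\alpha_kG)^2.\tag{6}$$
For a distance constraint with $\beta=1$, $\gamma>1/2$ and $\alpha_k\le(2\gamma-1)/L$,
$$R_{k+1}^2\le(1-\mu\alpha_k)R_k^2-2\alpha_k\bar F_k.\tag{7}$$

*Proof.* The last two terms of (3) sum to $Q+2\tau\langle a,D\rangle$. Smoothness and strong convexity give
$$2\langle p-x^*,a\rangle\le-2\alpha(f(p)-f^*)+\alpha L\|p-x\|^2-\mu\alpha\|x-x^*\|^2,$$
$$2\langle a,D\rangle\le2\alpha(f(x)-f(x^+))+\alpha L\|D\|^2.$$
Let $W=(\mathbb E_k(e-\vartheta\|a\|)_+^2)^{1/2}$, so that $(\mathbb E_ke^2)^{1/2}\le W+\vartheta\|a\|$. By Lemmas 4.1 and 4.2,
$$\mathbb E_k[Q+2\langle r,a\rangle]\le\sigma^2\|a\|^2-\beta(2-\beta)W^2+2\eta\|a\|(W+\vartheta\|a\|)\le\Sigma^2\|a\|^2.$$
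Insert these estimates in (3) with $z=x^*$, and bound $\|p-x\|$ and $\|D\|$ by Lemma 4.1. This proves (6).

In the second case $\tau=0$, $r=0$ and $x-p=e\nu-\gamma a$. Lemma 4.2 gives $Q+\alpha L\|p-x\|^2\le0$, which proves (7). ∎

Convexity, smoothness and Lemma 4.1 also give
$$F_0\le GR,\qquad F_k\le\bar F_k+G(\chi_k+\alpha_kG),\qquad -F_k\le G\chi_k+\tfrac L2\chi_k^2.\tag{8}$$

### A. Upper and lower bounds for convex objective function

**Theorem 4.5.** Let Assumptions 2.1 and 2.2 hold, let $\alpha_k\equiv\alpha\le1/L$, and put $\hat p_N=\frac1N\sum_{k<N}p_k$. Then
$$\mathbb Ef(\hat p_N)-f^*\le\frac{R^2}{2\alpha N}+\frac{\Sigma^2G^2\alpha}2+\mathcal O\Big(\frac1N+\alpha^2\Big).$$
Under the conditions of (7), only the first term is present.

*Proof.* By (4), $\chi_k\le\zeta^kR+\alpha G/(1-\zeta)$. Hence $\sum_{k<N}(\chi_k+\alpha G)^2=\mathcal O(1+N\alpha^2)$, and $F_0-F_N\le\mathcal O(1)$ by (8). Sum (6), respectively (7), divide by $2\alpha N$, and use the convexity of $f$. ∎

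If $\Sigma>0$ and $N$ is large, the stepsize $\alpha=R/(\Sigma G\sqrt N)$ gives the bound $\Sigma GR/\sqrt N+\mathcal O(1/N)$. If $\Sigma=0$, then $\alpha=N^{-1/3}/L$ gives $\mathcal O(N^{-2/3})$. Under the conditions of (7), $\alpha=(2\gamma-1)/L$ gives $\mathcal O(1/N)$.

**Theorem 4.6.** Let $\theta<1/2$, let $\varepsilon$ be admissible, and let $(\alpha_k)$ be $\varepsilon$-regular from $k_0$. Suppose that
$$R>\bar R:=G\Big(\sum_{k<k_0}\alpha_k+\sqrt\varepsilon\,\alpha_{k_0}\Big).$$
For every $N\ge1$ there is a problem in $\mathbb R^{N+2}$ with a linear objective and a distance constraint, and a starting point, such that Assumption 2.1 holds and
$$\mathcal E_N\ge\frac{\sigma_\varepsilon\,G\,(R-\bar R)}{\sqrt{N+1+\varepsilon^{-2}}}.$$

*Proof.* Apply Lemma 4.3 with $A_k=G\alpha_{k_0+k}$ and $\gamma_k=\gamma$. Put $\varsigma=\sigma_\varepsilon(R-\bar R)/\sqrt{N_\varepsilon}$ and
$$f(y,t)=Gt,\qquad\mathcal X=\mathcal K\cap\{t\ge-\varsigma\},\qquad x_0=X_0+\Big(0,\ G\sum_{k<k_0}\alpha_k\Big).$$
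The point $x^*=\varsigma U$ is optimal, $f^*=-G\varsigma$, and $\|x_0-x^*\|\le\bar R+\varsigma\|U\|\le R$.

For $k<k_0$, induction shows that $\tilde x_k=X_0+(0,t)$ with $t\ge\delta G\alpha_k\ge A_0/2$. By items 2 and 4, this point is interior to $\mathcal X$. Thus $\Delta_k=0$, and $x_{k_0}=X_0$.

From then on, the projections in item 1 have $t=0$ and so belong to $\mathcal X$. Replacing $\mathcal K$ by $\mathcal X$ therefore changes neither the halfspaces nor the iterates. Hence $\mathcal V_N\subseteq\mathcal H$, and item 2 gives $\mathcal E_N\ge G\varsigma$. ∎

We record two consequences for distance constraints with $\theta<1/2$.

**Exact constant.** Consider nonincreasing schedules in $(0,1/L]$, possibly depending on $N$, for which $(1-\beta)\sup_k(\alpha_k/\alpha_{k+1}-1)\to0$ as $N\to\infty$. These include all constant stepsizes, and all nonincreasing ones if $\beta=1$. Take $k_0=0$, let $N\to\infty$, and then let $\varepsilon\to0$. The worst-case error is at least $(1-o(1))\,\sigma GR/\sqrt N$, and Theorem 4.5 attains this value.

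For example, the constant is $\sqrt2-1$ at $\beta=1$, $\gamma=0$. With the value $\beta=0.96$ used in [1], it is about $0.373$ at $\gamma=0$ and vanishes exactly when $\gamma\ge11/24$.

**The stepsizes of [1].** Both convex schedules proposed there satisfy $\alpha_k/\alpha_{k+1}\to1$. They are therefore $\varepsilon$-regular from some $k_0$ independent of $N$. Applying Theorem 4.6 with a slope $G'\le G$ small enough that $\bar R\le R/2$ gives the lower bound $\Omega(1/\sqrt N)$.

### B. Upper and lower bounds for strongly convex objective

For $\mu>0$, define
$$w_k=k+\lceil2L/\mu+\tau\rceil,\qquad\hat p_N=\frac{\sum_{k<N}(w_k-\tau)p_k}{\sum_{k<N}(w_k-\tau)}.$$

**Theorem 4.7.** Let Assumptions 2.1 and 2.2 hold with $\mu>0$, and let $\alpha_k=2/(\mu(w_k+1))$. For $N\ge2$,
$$\mathbb Ef(\hat p_N)-f^*\le\frac{2\Sigma^2G^2}{\mu N}+\mathcal O\Big(\frac{\ln N}{N^2}\Big).$$
If instead $\alpha_k\equiv\alpha$ and the conditions of (7) hold, then $f(p_k)-f^*\le(1-\mu\alpha)^{k+1}R^2/(2\alpha)$.

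*Proof.* By (4), $\chi_k=\mathcal O(1/(k+1))$. Multiplying (6) by $w_k/(2\alpha_k)$ gives
$$w_k\bar F_k\le\frac\mu4\big[w_k(w_k-1)R_k^2-w_k(w_k+1)R_{k+1}^2\big]+\tau w_k(F_k-F_{k+1})+\frac{\Sigma^2G^2}\mu+\mathcal O\Big(\frac1{k+1}\Big).$$
The bracket telescopes. Summation by parts and (8) give
$$\sum_{k<N}w_k(F_k-F_{k+1})=(w_0-1)F_0+\sum_{k<N}F_k-w_{N-1}F_N\le\sum_{k<N}\bar F_k+\mathcal O(\ln N).$$
Hence $\sum_{k<N}(w_k-\tau)\bar F_k\le\Sigma^2G^2N/\mu+\mathcal O(\ln N)$. The weights sum to at least $N^2/2$, which proves the first claim. The second follows by iterating (7), since $\bar F_k\ge0$. ∎

**Theorem 4.8.** Let $\theta<1/2$, $\mu>0$, and let $\varepsilon$ be admissible. Let $(\alpha_k)$ be $\varepsilon$-regular from $0$, with $\mu\alpha_0\le\varepsilon$. For every $N\ge1$ there is a problem in $\mathbb R^{N+2}$ with a distance constraint, and a starting point, such that Assumption 2.1 holds for $R=2G/\mu$ and every $L\ge\mu$, and
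$$\mathcal E_N\ge\frac{\sigma_\varepsilon^2\,G^2}{4\mu\,(N+1+\varepsilon^{-2})}.$$

*Proof.* Let $G'=G/\sqrt2$ and $f(x)=G't+\frac\mu2\|x\|^2$. Define
$$P_k=\prod_{i<k}(1-\mu\alpha_i),\qquad A_k=\frac{G'\alpha_k}{P_{k+1}},\qquad\gamma_k=\frac{\gamma(1-\mu\alpha_k)}{1-\gamma\mu\alpha_k}.$$
Then $\gamma(1-\varepsilon)\le\gamma_k\le\gamma$ and $\alpha_{k+1}/\alpha_k\le A_{k+1}/A_k\le1/(1-\varepsilon)$, so Lemma 4.3 applies. Take $\mathcal X=\mathcal K$ and $x_0=X_0$.

If $x_k=P_kX_k$, then
$$v_k=P_{k+1}\big(X_k-(0,A_k)\big),\qquad\tilde x_k=(1-\gamma\mu\alpha_k)P_k\big(X_k-(0,\gamma_kA_k)\big).$$
Since $\mathcal K$ is a cone, positive scaling of the linearization point leaves the halfspace unchanged. The boundary of this halfspace contains $0$, so the relaxed projection is positively homogeneous. Thus $x_{k+1}=P_{k+1}X_{k+1}$, and $\mathcal V_N\subseteq\mathcal H$.

Item 2 now gives $\mathcal E_N\ge-f^*$, and item 3 gives
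$$f^*\le\min_{\varsigma\ge0}f(\varsigma U)=-\frac{G'^2}{2\mu\|U\|^2}\le-\frac{\sigma_\varepsilon^2G^2}{4\mu N_\varepsilon}.$$

It remains to check Assumption 2.1. Item 4 gives $\|x_0\|\le G'/\mu$. Also $\|x_{k+1}\|\le\|v_k\|\le(1-\mu\alpha_k)\|x_k\|+\alpha_kG'$, so $\|x_k\|\le G'/\mu$ throughout. For $k\le N$ the last coordinate of $x_k$ is negative, and hence $\|\nabla f(x_k)\|^2\le G'^2+\mu^2\|x_k\|^2\le G^2$. Finally, $x^*=\Pi_{\mathcal K}(0,-G'/\mu)$ has norm at most $G'/\mu$. ∎

If $\mu/L\le\varepsilon$, this theorem covers the switching rule of [1] and the schedule of Theorem 4.7. Indeed, both satisfy $\alpha_k\le1/L$ and $\alpha_k/\alpha_{k+1}\le1+\mu/(2L)$. The ratio of the leading upper and lower constants tends to $8$ as $\varepsilon\to0$.

## V. Examples

Throughout this section $\beta=1$. The first example shows that Theorem 4.6 fails without monotonicity. Its recursive pattern is borrowed from the silver stepsizes of [14]; see also [13].

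**Proposition 5.1.** Consider a distance constraint and a linear $f$ with $\|\nabla f\|=1$. Let $\|x_0-x^*\|\le R$ and $2-\sqrt{5/2}\le\gamma<1/2$. For $j\ge1$, define blocks of stepsizes
$$H_0=(3^{-j}),\qquad H_{i+1}=(H_i,\ 3^{i-j},\ H_i).$$
Run $H_j$ a total of $J=\lceil(9/4)^j\rceil$ times, followed by one step of size $1$. The number of iterations satisfies $N\le4(9/2)^j$, and
$$\min_{k<N}f(p_k)-f^*\le\frac{R^2+5}2\Big(\frac49\Big)^j=\mathcal O(N^{-0.539}).$$

*Proof.* Let $\Phi=f+\operatorname{dist}(\cdot,\mathcal X)$ and $a_\perp=a-\ell\nu$. For one step, put $\xi=\|a_\perp\|$ if $s>0$, and $\xi=\alpha$ if $s=0$. We claim that, for all $z\in\mathcal X$,
$$\|x^+-z\|^2+2\alpha(f(p)-f(z))\le\|x-z\|^2+(1-2\gamma)\xi^2,\tag{9}$$
$$\alpha f(p)+\gamma\xi^2\le\alpha\Phi(x),\qquad\|x^+-p\|\le\delta\xi.\tag{10}$$

If $s>0$, then $x-p=(s-\ell)\nu-\gamma a_\perp$ and $x^+-p=\delta a_\perp$. Thus (3) gives (9). Also $\alpha(f(p)-f(x))=(s-\ell)\ell-\gamma\xi^2$. The product $(s-\ell)\ell$ is nonpositive if $\ell\le0$. Otherwise it is at most $\alpha\operatorname{dist}(x,\mathcal X)$, since $s-\ell=\langle x-p,\nu\rangle\le\operatorname{dist}(x,\mathcal X)$.

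If $s=0$, then $x-p=e\nu-\gamma a$ and $x^+-p=e\nu+\delta a$. The claims follow from (3), $e\ell\le0$ and $e(e+2\delta\ell)\le0$.

Say that a block has *type* $(S,V)$ if, for every starting point $x$ and every $z\in\mathcal X$, its end point $x'$ satisfies
$$\|x'-z\|^2+2S(\Phi(x')-f(z))\le\|x-z\|^2+V.$$
One step has type $(\alpha,5\alpha^2)$, by (9) and $\Phi(x^+)\le f(p)+2\alpha$.

Now run a block of type $(S,V)$, one step of size $S$, and the block again, obtaining $x^0\to x^1\to x^2\to x^3$. With $p$ and $\xi$ taken from the middle step, adding the three inequalities gives
$$\|x^3-z\|^2+2S\big[\Phi(x^1)+f(p)+\Phi(x^3)-3f(z)\big]\le\|x^0-z\|^2+2V+(1-2\gamma)\xi^2.$$
By (10), $2S\Phi(x^1)\ge2Sf(p)+2\gamma\xi^2$. The second block with $z=p$ gives $2Sf(p)\ge2S\Phi(x^3)-\delta^2\xi^2-V$. Therefore
$$\|x^3-z\|^2+6S(\Phi(x^3)-f(z))\le\|x^0-z\|^2+4V+(2\gamma^2-8\gamma+3)\xi^2.$$
The last coefficient is nonpositive, so the new block has type $(3S,4V)$. Hence $H_j$ has type $(1,5(4/9)^j)$, and its length is $2^{j+1}-1$.

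Summing over the $J$ runs with $z=x^*$ shows that some run ends with $\Phi-f^*\le R^2/(2J)+\frac52(4/9)^j$. By (10), the next $p_k$ obeys the same bound. Finally, $\ln(9/4)/\ln(9/2)>0.539$. ∎

The second example shows that $\gamma=0$ can be the only fast choice. Consider
$$\min\ t+\tfrac12(y^2+t^2)\quad\text{subject to}\quad h(y,t)=\tfrac12(y+t)^2-t\le0,\tag{11}$$
whose solution is $x^*=0$. It satisfies the assumptions of [1] with $\mathcal Y=[-1,1]^2$, and the projection onto $\mathcal Y$ never acts below. Local linear convergence at $\gamma=0$ is familiar from [7]. The point here is the contrast with every $\gamma>0$.

**Proposition 5.2.** There is an absolute constant $\epsilon>0$ such that the following holds for SHAM on (11), started at $x_0=(\epsilon,0)$ with arbitrary stepsizes in $[0,\epsilon/4]$. If $\gamma=0$, then $\|x_k\|\le\sqrt2\,\epsilon\prod_{i<k}(1-\alpha_i)$. If $\gamma>0$, then
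$$\|x_k-x^*\|\ge y_k\ge\frac1{1/\epsilon+32k/\gamma}.$$

*Proof.* We show that, for small $\epsilon$, the region $\{0<y\le\epsilon,\ |t|\le\epsilon/4,\ h\ge0\}$ is invariant. Take $x$ in this region, and put $u=y+t$ and $\tilde u=u-\gamma\alpha(1+u)$. Then $\nabla h(\tilde x)=(\tilde u,\tilde u-1)$.

Along the gradient step, $\langle\nabla h,-\nabla f(x)\rangle=1+\mathcal O(\epsilon)$. Hence $x^+=v-\hat s\nabla h(\tilde x)$, where
$$\hat s=(h(x)+\alpha)(1+\mathcal O(\epsilon))=\mathcal O(\epsilon).$$
The linearization vanishes at $x^+$. Therefore $h(x^+)\ge0$ and
$$y^+=(1-\alpha)y-\hat s\tilde u,\qquad(1-\tilde u)\,t^+=\tilde uy^+-\tilde u^2/2.\tag{12}$$
In particular $t^+=\mathcal O(\epsilon^2)$. Since $\tilde u\ge y-\epsilon$, we also have $y^+\le(1-\hat s)y+\hat s\epsilon\le\epsilon$.

The identity $u(1-u/2)=y-h(x)$ gives $\tilde u\le2y-\frac12(h(x)+\gamma\alpha)\le2y-\gamma\hat s/4$. As $\alpha\le2\hat s$,
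$$y^+\ge y-4\hat sy+\gamma\hat s^2/4.$$
Thus $y^+\ge y/2$, which completes the proof of invariance.

If $\gamma>0$, minimizing over $\hat s$ gives $y^+\ge y-16y^2/\gamma$. Together with $y^+\ge y/2$, this yields $1/y^+-1/y\le32/\gamma$.

If $\gamma=0$ and $|t|\le y$, then $0\le\tilde u\le2y$. By (12), $y^+\le(1-\alpha)y$ and $|t^+|=\mathcal O(y^2)\le y^+$. Induction finishes the proof. ∎

## Appendix

**(1) Proof of Lemma 4.1.** Since $\mathcal X\subseteq\mathcal L$, we have $\langle\tilde x-z,\nu\rangle\ge e$ for $z\in\mathcal X$. Hence
$$\langle\tilde x-z,D\rangle\le\langle\tilde x-z,a\rangle-se=\langle p-z+r,a\rangle+\langle e\nu,D\rangle.$$
Expanding $\|x-z+D\|^2$ with $x=\tilde x-\gamma a$ gives (3).

Taking $z=p$ gives $\|r\|^2\le\|\tilde x-p\|^2-e^2$. By Assumption 2.2,
$$\mathbb E_ke^2\ge\frac{\rho}{mB_h^2}\max_jh_j(\tilde x)^2\ge\frac{\|\tilde x-p\|^2}{1+\eta^2},$$
and the bound on $\mathbb E_k\|r\|^2$ follows.

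The map $\mathcal P=(1-\beta)I+\beta\Pi_{\mathcal L}$ is nonexpansive and moves $x$ by at most $\operatorname{dist}(x,\mathcal X)$. This bounds $\|D\|=\|\mathcal P(x+a)-x\|$. The same argument with $\Pi_{\mathcal X}$ bounds $\|p-x\|$.

Finally,
$$\operatorname{dist}(x^+,\mathcal X)\le\|\mathcal P\tilde x-p\|+\delta\|a\|,\qquad\|\mathcal P\tilde x-p\|^2\le\|\tilde x-p\|^2-\beta(2-\beta)e^2.$$
Since $\|\tilde x-p\|\le\operatorname{dist}(x,\mathcal X)+\gamma\|a\|$, Minkowski's inequality gives (4). ∎

**(2) Proof of Lemma 4.2.** The definitions give
$$1-2\gamma-2\tau=\sigma^2-(2\theta-1)_+,\qquad B\lambda^2-2\delta=(2\theta-1)_+.$$
If $s>0$, substitute $e=bs-\delta\ell$ to obtain
$$\begin{aligned}Q&=(1-2\gamma-2\tau)\|a\|^2-Bs^2+2B\lambda s\ell-2\delta\ell^2\\&=\sigma^2\|a\|^2-(2\theta-1)_+(\|a\|^2-\ell^2)-B(s-\lambda\ell)^2.\end{aligned}$$
The first claim follows from $e=b(s-\lambda\ell)+\vartheta\ell$ and $B/b^2=\beta(2-\beta)$.

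If $s=0$, then $D=a$ and $0\le e\le-\delta\ell$, so $e\ell\le-e^2$. The first claim follows from
$$Q=\big(\sigma^2-(2\theta-1)_+\big)\|a\|^2+2e\ell.$$

Now let $\beta=1$ and $\gamma\ge1/2$. Then $B=\lambda=1$, $\theta=\gamma$ and $\sigma=0$. Since $\|D\|^2=\|a\|^2-\ell^2+(s-\ell)^2$, both formulas give $Q\le-(2\gamma-1)\|D\|^2$.

The component of $e\nu-\gamma a$ orthogonal to $\nu$ is $-\gamma$ times that of $D$. Its component along $\nu$ equals $s-\ell$ if $s>0$, and has absolute value at most $|\ell|$ if $s=0$. Thus $\|e\nu-\gamma a\|\le\|D\|$. ∎

**(3) Proof of Lemma 4.3.** Put $\delta_k=1-\gamma_k\in[\delta,\delta+\varepsilon]$. The depths of the iterates depend on the lengths of the slopes, and the slopes depend on the depths. We resolve this by a fixed point argument.

*Depths.* Given $\xi\in[0,\lambda-1]^N$, define $T_0=\varepsilon TA_0$ and
$$T_{k+1}=(1-\beta)T_k+A_k\Big(1-\beta+\frac{\beta\delta_k\xi_k}{1+\xi_k}\Big),\qquad d_k=T_k+\gamma_kA_k,\qquad o_k=\delta_kA_k-T_{k+1}.$$
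By (5) and induction,
$$0\le T_{k+1}\le(1-\beta+\varepsilon)TA_k+(\beta-\varepsilon)TA_k=TA_k.$$
Since $\gamma/(1-\varepsilon)\le\gamma+\varepsilon$, it follows that
$$0\le d_{k+1}\le MA_k,\qquad o_k\ge(1-M)A_k,\qquad o_k+d_{k+1}\le(1+2\varepsilon)A_k.\tag{13}$$
Hence $q_k:=d_{k+1}/o_k\in[0,q]$.

*Slopes.* Let
$$\phi_k=\min\{1,\varepsilon(1-\varepsilon)^{-k}\},\qquad\omega_k=(\lambda-1)(1-M)(1-q^2)\,\phi_kA_k.$$
Then $\omega_{k+1}\le(1-\varepsilon)^{-2}\omega_k$, so admissibility gives
$$q_k\,\omega_{k+1}\le\omega_k.\tag{14}$$
Set $g_N=0$ and, for $k=N-1,\dots,0$,
$$g_k=-q_kg_{k+1}+\sqrt{\omega_k/o_k}\ \mathbf e_k.$$
As $g_{k+1}\perp\mathbf e_k$, (13) yields
$$\|g_k\|^2\le(\lambda-1)(1-q^2)\sum_{i\ge0}q^{2i}\phi_{k+i}\le\lambda-1.\tag{15}$$
Thus $\xi\mapsto(\|g_k\|^2)_{k<N}$ is a continuous map of $[0,\lambda-1]^N$ into itself. By Brouwer's theorem we may fix $\xi$ with $\xi_k=\|g_k\|^2$ for all $k<N$. Then every $\xi_k$, $T_k$ and $d_k$ is positive.

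*The cone.* Define
$$\mathcal K=\{(y,t):\ t\ge\langle g_j,y\rangle\ \ \forall j<N,\quad t\ge\langle\mathbf e_N,y\rangle\},\qquad\pi_k=-\sum_{i<k}\sqrt{\omega_io_i}\ \mathbf e_i.$$
The last inequality defining $\mathcal K$ gives item 2.

For $j\ge k$ we have $\langle g_j,\pi_k\rangle=0$. For $j<k$,
$$\langle g_j,\pi_k\rangle=-\sum_{i=j}^{k-1}(-1)^{i-j}\,q_j\cdots q_{i-1}\,\omega_i\le0,$$
because by (14) the terms of this alternating sum do not increase in absolute value. So $(\pi_k,0)\in\mathcal K$, and $(g_k,-1)$ is an outer normal to $\mathcal K$ at this point.

*The trajectory.* We claim that the iterates are
$$X_k=(\pi_k+d_kg_k,\ -T_k),$$
where the case $k=0$ defines $X_0$. If this holds at some $k<N$, the linearization point is $(\pi_k,0)+d_k(g_k,-1)$. It lies outside $\mathcal K$ and projects to $(\pi_k,0)$. The subgradient there is unique, and the halfspace is $\{t\ge\langle g_k,y\rangle\}$.

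The point $X_k-(0,A_k)$ violates this inequality by $d_k(1+\xi_k)+\delta_kA_k$. The relaxed projection therefore subtracts $(g_k,-1)$ times
$$\beta\Big(d_k+\frac{\delta_kA_k}{1+\xi_k}\Big)=T_k+A_k-T_{k+1}=d_k+o_k.$$
The result is $(\pi_k-o_kg_k,-T_{k+1})$. This equals $X_{k+1}$, since $o_kg_k+d_{k+1}g_{k+1}=\pi_k-\pi_{k+1}$. Item 1 follows.

*The point $U$.* Take $u_N=-1$, $u_{N-1}=-\sqrt{o_{N-1}/\omega_{N-1}}$, and $u_k=-(1+q_k)\sqrt{o_k/\omega_k}$ for $k<N-1$. Backward induction gives $\langle g_k,u\rangle=-1$ for all $k<N$, so $U=(u,-1)\in\mathcal K$. By (13) and $(1-M)^2(1-q^2)=1-2M$,
$$u_k^2\le\frac{(o_k+d_{k+1})^2}{o_k\omega_k}\le\frac1{\sigma_\varepsilon^2\phi_k}\qquad(k<N).$$
Since $\sum_{k<N}1/\phi_k\le N+\varepsilon^{-2}$ and $2\le1/\sigma_\varepsilon^2$, item 3 follows.

*The starting point.* Using $\phi_i\le\varepsilon q^{-i}$ in (15) gives $\|g_0\|^2\le(\lambda-1)(1+q)\varepsilon\le\varepsilon$. Also $d_0\le A_0/2$ and $T_0\le\varepsilon A_0/2$. Hence $\|X_0\|\le\sqrt\varepsilon A_0$.

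For $t\ge A_0/2$, the last coordinate of $X_0+(0,t)$ is at least $A_0/4$. On the other hand, $\langle\mathbf e_N,d_0g_0\rangle=0$ and $\langle g_j,d_0g_0\rangle\le\sqrt{(\lambda-1)\varepsilon}\,A_0/2<A_0/4$. This proves item 4. ∎
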